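# How fast does a souk clear? Optimal convergence rates for a kinetic model of bargaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case speed of clearing in the kinetic bargaining model of Riane and David, whose convergence theorem gives no rate. Assume that prices lie in $[0,R]$, that the supply and demand curves are continuous, and that the mean concession rate of each side is at least $\varepsilon$. We prove that at most $\delta$ mutually profitable trades remain after a time of order $(\varepsilon\delta)^{-1}\log(2R/(\varepsilon w))$, where $w$ is a price range over which the curves vary by at most $\delta/4$. Two examples show that this order is optimal in all the parameters, for $\varepsilon\le1/4$ and $w\le R/24$. For a fixed concession law and $\gamma$-Hölder curves, the number of trades still to come is at most $(1/(\gamma\kappa)+o(1))\log t/t$, with $\kappa$ explicit. When $\kappa$ is finite, a single market attains this constant along a sequence of times. For merely continuous curves, no rate holds if one side never concedes the whole gap. Finally, under a piecewise continuous time-dependent law, all markets with bounded prices and continuous curves clear if and only if the mean concession rate of each side has an infinite time integral.

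**Contents.** 1. Introduction. 2. The model. 3. The clearing time. 4. Long-time behaviour. 5. Slow markets. 6. Conclusion.

## 1 Introduction

In 1948, Edward Chamberlin reported on classroom markets in which students bargained in pairs and withdrew once they had signed a contract [Chamberlin, 1948]. Such a market closes after a limited time. A theory of its outcome must therefore say how long the agents need to find the trades available to them.

Convergence times are known for several decentralized dynamics on finite markets, such as bargaining on exchange networks [Bayati et al., 2010] and the double oral auction [Assadi et al., 2015]. There, agreements can be revised and nobody leaves. When agents leave in pairs, the natural comparison is with annihilation. The mean-field reaction $A+B\to\emptyset$ with equal masses decays like $1/t$, and algebraic decay also occurs in Boltzmann equations for ballistic annihilation [Krapivsky et al., 1995]. In a bargaining market, however, a buyer and a seller must first bring their prices together, and their concessions shrink with the gap between them.

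Riane and David [2026] introduced a kinetic model of this situation, motivated by the Moroccan sheep markets. They proved that it is well-posed, that its solutions converge, and that the final offers lie below the final asking prices. If these are strictly separated, no mutually profitable trade remains. If they touch, the theorem does not give this conclusion, and the revised version of their paper notes that the limit may even fail to be stationary. Their error bound is the tail of a convergent integral, with no rate, while their reference simulation is nearly over after about ten meetings per buyer.

In this paper, we find how far this convergence theorem can be improved. Two mechanisms delay trade. Buyers may creep towards a narrow group of sellers who cannot concede any more. Alternatively, both sides may approach a common price without crossing it. The second mechanism is the main difficulty, because only the randomness of the meetings puts an end to it. We control it by comparing each agent with a *twin* who has had one additional meeting. We use the tagged-particle representation of Boltzmann equations [Tanaka, 1978] and the Mecke formula [Last and Penrose, 2017]. The idea of bounding fluctuations from below by a small perturbation of the randomness is developed in [Chatterjee, 2019].

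Our results assume bounded prices and continuous supply and demand curves. They are organized as follows.

*i.* In Section 2, we recall the model and define its clearing time.

*ii.* In Section 3, we bound the clearing time when the mean concession rates are at least $\varepsilon$ (Theorem 3.3). The bound depends on the initial data only through $R$ and a modulus of continuity of the curves. In particular, no profitable trade survives, even when the final prices touch.

*iii.* In Section 4, we obtain the rate $\log t/t$, with an explicit constant, for Hölder curves and a fixed law with positive means (Theorem 4.1). We also characterize the piecewise continuous laws under which all markets clear (Theorem 4.2).

*iv.* In Section 5, we construct slow markets. They show that the bound of Theorem 3.3 is optimal up to an absolute factor, in the range given in the abstract (Theorem 5.1). They also show that the constant of Theorem 4.1 is exact, and that convergence can be arbitrarily slow if one side never concedes the whole gap (Theorem 5.2).

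## 2 The model

### 2.1 Agents and the kinetic equation

Fix $R>0$. The state of a buyer is $(x,v)\in\Omega_b=\{0\le x\le v\le R\}$, his offer and his reservation price. The state of a seller is $(y,c)\in\Omega_s=\{0\le c\le y\le R\}$, his asking price and his cost.

A meeting with $y\le x$ is a trade. In a meeting with $y>x$ at time $t$, concession rates $(a,b)$ are drawn from a probability measure $\Lambda_t$ on $[0,1]^2$, and the prices become
$$x'=\min\big(v,\,x+a(y-x)\big),\qquad y'=\max\big(c,\,y-b(y-x)\big).$$
The agents trade if $x'\ge y'$, which requires $a+b\ge1$. Otherwise they separate with their new prices. Every trade has $c\le v$ and removes both agents.

Let $\chi=\mathbf 1_{\{y>x\}}\mathbf 1_{\{y'>x'\}}$ and $\pi_t=f(t)\otimes g(t)\otimes\Lambda_t$. The distributions $f(t)$ of the buyers and $g(t)$ of the sellers solve
$$\frac{d}{dt}\int\phi\,df(t)=\int\big(\chi\,\phi(x',v)-\phi(x,v)\big)\,d\pi_t,\qquad \frac{d}{dt}\int\psi\,dg(t)=\int\big(\chi\,\psi(y',c)-\psi(y,c)\big)\,d\pi_t. \tag{1}$$
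We have set the meeting rate $\beta$ of [Riane and David, 2026] equal to $1$, by a choice of the unit of time. Numbers of agents are masses, and $N_b(t)$, $N_s(t)$ are the total masses. The reflection $p\mapsto R-p$, with $a$ and $b$ exchanged, swaps the two sides of the market. We refer to this as *symmetry*.

**Assumption 2.1.** Throughout the paper:

- (A1) $f_0$ and $g_0$ are finite nonnegative measures on $\Omega_b$ and $\Omega_s$, and their marginals in $v$ and in $c$ have no atoms.
- (A2) $t\mapsto\Lambda_t$ is continuous in total variation on each interval $[t_k,t_{k+1})$ of a locally finite partition of $\mathbb R_+$.

System (1) then has a unique solution. It is nonnegative, and it is continuous and piecewise $C^1$ for the total variation norm [Riane and David, 2026, Theorem 3.3, Proposition 3.4 and Remark 3.1]. Bounded Borel test functions are therefore allowed. We say that the law is *fixed* if $\Lambda_t=\Lambda$ for all $t$. The mean concession rates are
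$$\alpha_b(t)=\int a\,d\Lambda_t,\qquad \alpha_s(t)=\int b\,d\Lambda_t .$$

### 2.2 The remaining trades

Let $D_t(p)=f(t)\{v\ge p\}$ and $S_t(p)=g(t)\{c\le p\}$. By (A1), the demand and supply curves $D_0$ and $S_0$ are continuous. For $\delta>0$, let $w(\delta)$ be the largest $w\le R$ such that both curves vary by at most $\delta$ on every interval of length $w$. The function $w$ is positive and nondecreasing.

We write $V(s,t)=N_b(s)-N_b(t)=N_s(s)-N_s(t)$ for the number of trades during $[s,t]$.

**Definition 2.1 (Clearing time).** We set
$$M(t)=\min_{0\le p\le R}\big(D_t(p)+S_t(p)\big),\qquad T(\delta)=\inf\{t\ge0: M(t)\le\delta\}.$$
The market *clears* if $M(t)\to0$.

A pair with $c\le v$ satisfies $v\ge p$ or $c\le p$, whatever $p$ is. Hence no matching of the agents present at time $t$ contains more than $M(t)$ mutually profitable trades. Conversely, at least $M(t)/2$ such trades are available at a price where $D_t$ and $S_t$ cross.

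**Lemma 2.2.** *The function $M$ is continuous, $M\le\min(N_b,N_s)$, and $V(s,t)\le M(s)-M(t)$ for $s\le t$. In particular, $V(t,\infty)\le M(t)$.*

*Proof.* Reservation prices do not change, so $D_t(p)$ and $S_t(p)$ are nonincreasing in $t$ and continuous in $p$. They are also continuous in $t$, uniformly in $p$. The choices $p=0$ and $p=R$ give the second claim. Finally, each trade removes at least one agent counted in $D_t(p)+S_t(p)$. Apply this with the price $p$ which realizes $M(s)$. ∎

### 2.3 Tagged agents

Fix a starting time $s$. Let $\mathcal P$ be a Poisson process of meetings $(t,y,c,a,b)$, with $t>s$, of intensity
$$\nu=dt\;g(t)(dy,dc)\;\Lambda_t(da,db).$$
A *tagged buyer* starts from a state $(x,v)$ and goes through these meetings until he trades. Let his initial state be distributed according to $f(s)$. His distribution at time $t$, on the event that he is still present, solves the first equation of (1) with $g$ given. This equation is linear with a bounded operator, so this distribution is $f(t)$.

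The *free offer* $X_t$ starts from $x$ and jumps from $X$ to $X+a(y-X)^+$ at every point of $\mathcal P$, even after the buyer has left. It is nondecreasing. While the buyer is present, his offer is $\min(v,X_t)$. Tagged sellers and free asking prices $Y_t$ are defined by symmetry.

For a fixed law, let $\lambda(a)=-\log(1-a)\in[0,\infty]$ and
$$\kappa_b=\int\lambda(a)\,d\Lambda,\qquad \kappa_s=\int\lambda(b)\,d\Lambda,\qquad \kappa=\min(\kappa_b,\kappa_s). \tag{2}$$
We denote by $Z_n$ a sum of independent copies of $\lambda(a)$, whose number is Poisson with mean $n$. By the law of large numbers, $Z_n/n\to\kappa_b$ in probability, also when $\kappa_b=\infty$.

**Lemma 2.3.** *Suppose that at least $n>0$ sellers with $c\ge p$ are present at time $t$. A tagged buyer started at time $s\le t$, from any state, satisfies*
$$(p-X_t)^+\le R\,\Pi,\qquad\text{where } \Pi\ge0 \text{ and }\ \mathbb E\,\Pi=\exp\Big(-n\int_s^t\alpha_b\Big).$$
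*For a fixed law, $-\log\Pi$ is distributed as $Z_{n(t-s)}$.*

*Proof.* At least $n$ such sellers are present throughout $[s,t]$. By thinning, $\mathcal P$ contains a process of meetings with $y\ge p$ of rate exactly $n$, whose concession rates have the prescribed laws. Each of these meetings multiplies $(p-X)^+$ by at most $1-a$, and no meeting increases it. Take for $\Pi$ the product of these factors $1-a$. ∎

## 3 The clearing time

### 3.1 Dividing prices

We first show that, during a period with few trades, one price separates almost all the offers from almost all the asking prices.

**Definition 3.1.** Let $q\in[0,R]$. A tagged buyer *fails* on $[s,s']$ if he trades during this interval, or if his offer at time $s'$ exceeds $q$. A tagged seller fails if he trades, or if his asking price at time $s'$ is below $q$. We call $q$ a *$\theta$-dividing price* on $[s,s']$ if at most $4\theta$ agents of each side fail, that is,
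$$V(s,s')+f(s')\{x>q\}\le4\theta,\qquad V(s,s')+g(s')\{y<q\}\le4\theta. \tag{3}$$

Since prices move monotonically, $q$ is then $\theta$-dividing on $[s,t]$ for all $t\in[s,s']$.

**Lemma 3.1.** *If $V(s,s'+1/\theta)\le\theta$, there is a $\theta$-dividing price on $[s,s']$.*

*Proof.* Let $q$ be the smallest $p\in[0,R]$ with $f(s')\{x>p\}\le3\theta$. It suffices to show that $g(s')\{y<q\}\le3\theta$. If this is false, then $q>0$, so $f(s')\{x\ge q\}\ge3\theta$. Throughout $[s',s'+1/\theta]$, at least $2\theta$ buyers then have $x\ge q$, and at least $2\theta$ sellers have $y<q$. Their meetings produce at least $4\theta$ trades, a contradiction. ∎

### 3.2 The twin buyer

The next lemma says that a price which is acceptable to many agents of both sides cannot remain a dividing price for long.

**Lemma 3.2.** *Let $m>0$, and let $q$ be an $(m/100)$-dividing price on $[s,s']$ with $D_s(q)\ge m$ and $S_s(q)\ge m$. Let $s_1\in(s,s']$ be such that $\int_s^{s_1}\alpha_b$ and $\int_s^{s_1}\alpha_s$ are at least $4/m$, and put $\varepsilon=4/(m(s_1-s))\le1$.*

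1. *We have*
$$\int_{s_1}^{s'}\min(\alpha_b,\alpha_s)\,dt\le\frac8m\Big(2+\log\frac2\varepsilon\Big).$$
2. *If $q$ is $(m/100)$-dividing on $[s,t]$ for all $t\ge s$, then $\alpha_b$ or $\alpha_s$ is integrable on $\mathbb R_+$.*

*Proof.* Choose a part of $f(s)$ of mass $m$ carried by $\{v>q\}$, and a part of $g(s)$ of mass $m$ carried by $\{c<q\}$. Unless otherwise stated, tagged agents are drawn from these parts, normalized to probability measures. Each fails with probability at most $1/25$. In particular,
$$g(t)\{y\ge q\}\ge m/2\qquad\text{for } s\le t\le s'. \tag{4}$$

For the tagged buyer, let $u_t=q-X_t$. Consider a point of $\mathcal P$ just before which $u>0$ and $y>X$. We attach to it the number
$$\xi=\frac{a}{1-a}\cdot\frac{y-q}{u},$$
with the convention $\infty\cdot0=0$. At the other points we set $\xi=0$. At a point of the first kind with $a<1$, the new value of $u$ is
$$u'=(1-a)u-a(y-q)=(1-a)(1-\xi)\,u. \tag{5}$$
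We define the *loss* $H$ and the *gain* $G_t$, and a function $h_t$ on $(0,\infty)$, by
$$H=\sum_{(s,s']}\min(1,\xi^-),\qquad G_t=\sum_{(s_1,t]}\min(1,\xi^+),\qquad h_t(\rho)=\int\min\Big(1,\frac{a\rho}{1-a}\Big)d\Lambda_t .$$
Note that $h_t(\rho)\ge\alpha_b(t)\min(1,\rho)$.

*Step 1: the loss is small.* By the compensation formula for Poisson processes,
$$\mathbb EH=\mathbb E\int_s^{s'}\!\!\int h_t\Big(\frac{q-y}{u_t}\Big)\mathbf 1_{\{0<q-y<u_t\}}\,dg(t)\,dt .$$
Represent $g(t)$ by tagged sellers started from the whole of $g(s)$, independent of the buyer. For such a seller, with asking price $y_t$, let $\zeta_t=(q-y_t)^+$, kept constant after his exit. This path is nondecreasing, and it vanishes on $[s,s']$ unless the seller fails.

Fix one such path. Let $\rho_t=\min(2,\zeta_t/u_t)$ if $u_t>0$, and $\rho_t=2$ otherwise. The process $\rho$ is nondecreasing, with values in $[0,2]$. When $0<\rho<1$, a meeting with $y\ge q$ gives $u'\le(1-a)u$, so it raises $\rho$ by at least $\min(1,a\rho/(1-a))$. By (4),
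$$\frac m2\;\mathbb E\int_s^{s'}h_t(\rho_t)\,\mathbf 1_{\{0<\rho_t<1\}}\,dt\le2 .$$
The failing sellers have mass at most $m/25$. Integrating over them gives $\mathbb EH\le4/25$.

*Step 2: the gain is bounded.* Let $\mathcal A$ be the set of meetings with $t\le s_1$, $y\ge q$ and $a\ge\varepsilon/2$. Since $\Lambda_t\{a\ge\varepsilon/2\}\ge\alpha_b(t)-\varepsilon/2$, (4) gives
$$\nu(\mathcal A)\ge\frac m2\Big(\frac4m-\frac2m\Big)=1 .$$
The *twin* has the same initial state as the buyer. His meetings are $\mathcal P+\delta_\omega$, where $\omega$ is drawn independently from $\nu|_{\mathcal A}/\nu(\mathcal A)$.

The Mecke formula [Last and Penrose, 2017, Theorem 4.1] gives, for measurable $F\ge0$,
$$\int_{\mathcal A}\mathbb E\,F(\mathcal P+\delta_\omega)\,d\nu(\omega)=\mathbb E\big[\mathcal P(\mathcal A)\,F(\mathcal P)\big].$$
Take for $F$ the indicator of failure, and average over the initial state. By the Cauchy–Schwarz inequality, the twin fails with probability at most $\frac15\sqrt{1+1/\nu(\mathcal A)}\le\sqrt2/5$. Since $\frac1{25}+\frac{\sqrt2}5+\frac4{25}<\frac12$, the event
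$$\mathcal E=\{\text{neither the buyer nor his twin fails, and } H<1\}$$
has probability at least $1/2$.

We now work on $\mathcal E$. Both offers stay at or below $q<v$, so they equal the free offers, $X$ for the buyer and $X^*\ge X$ for the twin. Every meeting of the twin is a separation, so $y>X^*$. Moreover $a<1$, because $a=1$ would cause either a trade or an offer above $q$.

Just after the additional meeting, the lead $d=X^*-X$ equals $a(y-X)$. It is positive and at least $\varepsilon u/2$. Each later meeting multiplies it by $1-a$. Since $X^*\le q$, we have $0<d\le u$ from the additional meeting until $s'$. In particular $u>0$ on $[s,s']$.

By (5), each later meeting multiplies $d/u$ by $1/(1-\xi)\ge e^\xi$. As $H<1$, no term of $H$ is truncated. Therefore
$$1\ge\frac{d_{s'}}{u_{s'}}\ge\frac\varepsilon2\,e^{G_{s'}-1},\qquad\text{so that}\qquad G_{s'}\le L:=1+\log\frac2\varepsilon\quad\text{on }\mathcal E .$$

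*Step 3: counting the gains of both sides.* Call the buyer *active* at time $t\in[s_1,s']$ if he is present, $u_t>0$ and $G_t\le L$. A buyer who is inactive remains so. Let $f^a(t)\le f(t)$ be the distribution of the active buyers coming from the chosen part of $f(s)$. By Step 2, its mass lies in $[m/2,m]$. Define $g^a(t)\le g(t)$ by symmetry.

The gains collected at the meetings which a buyer enters while active add up to at most $L+1$. By the compensation formula,
$$\int_{s_1}^{s'}I_b\,dt\le(L+1)\,m,\qquad I_b(t):=\iint h_t\Big(\frac{y-q}{q-x}\Big)\mathbf 1_{\{y>q\}}\,df^a(t)\,dg(t). \tag{6}$$
The same bound holds for the symmetric quantity $I_s$. Let
$$\Phi_b=\iint\min\Big(1,\frac{y-q}{q-x}\Big)df^a\,dg^a,\qquad \Phi_s=\iint\min\Big(1,\frac{q-x}{y-q}\Big)df^a\,dg^a .$$
Then $I_b\ge\alpha_b\Phi_b$ and $I_s\ge\alpha_s\Phi_s$. The two ratios are inverse to each other, so $\Phi_b+\Phi_s\ge m^2/4$. Adding (6) to its counterpart for the sellers proves part 1.

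*Step 4: an infinite interval.* The definition of activity does not involve $s'$. Under the hypothesis of part 2, Step 3 thus holds on $[s_1,\infty)$, and $I_b$, $I_s$ are integrable there.

Take a tagged buyer and an independent tagged seller, and now write $\rho_t=(Y_t-q)/u_t$. Then
$$\Phi_b(t)=m^2\,\mathbb E\big[\min(1,\rho_t)\,\mathbf 1_{\{\text{both are active}\}}\big].$$
The variable in brackets can increase only at a meeting of the buyer which leaves him active. Such a meeting has $y>X$, $a<1$ and $\xi<1$. By (5), it divides $\rho$ by $(1-a)(1-\xi)$. Division by $1-a$ raises $\min(1,\rho)$ by at most $\min(1,a\rho/(1-a))$. Division by $1-\xi$ raises it by at most $\xi^+$ more. Consequently, for $s_1\le t\le t'$,
$$\Phi_b(t')-\Phi_b(t)\le\big(N_s(0)+m\big)\int_t^{t'}I_b .$$
The nonnegative function $\Phi_b$ therefore has a limit at infinity, and so does $\Phi_s$. One of the two limits, say that of $\Phi_b$, is at least $m^2/8$. Since $\alpha_b\Phi_b\le I_b$, the function $\alpha_b$ is integrable. ∎

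In words, one additional meeting hardly changes the law of a buyer, so his twin rarely crosses $q$ either. The lead of the twin grows, relative to the remaining distance, when the buyer meets sellers who are farther from $q$ than he is. In every pair, one of the two agents is at least as far from $q$ as the other.

Suppose that $\alpha_b,\alpha_s\ge\varepsilon$ at all times. Taking $s_1=s+4/(\varepsilon m)$, and using $20+8\log(2/\varepsilon)<40\log(2/\varepsilon)$, we find that every $(m/100)$-dividing price $q$ on $[s,s']$ satisfies
$$s'-s\ge\frac{40}{\varepsilon m}\log\frac2\varepsilon\quad\Longrightarrow\quad\min\big(D_s(q),S_s(q)\big)<m. \tag{7}$$

### 3.3 Main result

**Theorem 3.3 (Clearing time).** *There is an absolute constant $C$ with the following property. Under Assumption 2.1, if $\alpha_b(t),\alpha_s(t)\ge\varepsilon>0$ for all $t$, then for all $\delta>0$,*
$$T(\delta)\le\frac{C}{\varepsilon\delta}\,\log\frac{2R}{\varepsilon\,w(\delta/4)}. \tag{8}$$

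*Proof.* *Step 1: a long period contains many trades.* For $m>0$ and $s\ge0$, let
$$\ell=\frac{40}{\varepsilon m}\log\frac{2R}{\varepsilon\,w(m)},\qquad s'=s+\ell,\qquad s''=s'+\frac{100}m .$$
We claim that $M(s'')\ge4m$ implies $V(s,s'')>m/100$.

If not, Lemma 3.1 gives an $(m/100)$-dividing price $q$ on $[s,s']$. By (7) and symmetry, we may assume that $S_s(q)<m$. Since $M(s)\ge4m$, it follows that $D_s(q)>3m$.

At time $s'$, at least $4m$ sellers are present. Fewer than $m$ of them have $c\le q$, and at most $m$ have $q\le c\le q+w(m)$. So at least $2m$ have $c\ge q+w(m)$. Lemma 2.3 and Markov's inequality give, for every initial state,
$$\mathbb P(X_{s'}\le q)\le\frac R{w(m)}\exp\Big(-2m\int_s^{s'}\alpha_b\Big). \tag{9}$$
This is at most $1/2$. A buyer with $v>q$ and $X_{s'}>q$ fails, so at least $3m/2$ buyers fail. This contradicts (3).

*Step 2: summation.* By Lemma 2.2, each period of length $\ell+100/m$ which ends with $M\ge4m$ lowers $M$ by more than $m/100$. Hence
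$$T(4m)\le T(8m)+400\,(\ell+100/m).$$
We sum over $m=2^k\delta/4$, $k\ge0$. For these values $w(m)\ge w(\delta/4)$, and $T(8m)=0$ for large $k$. The resulting geometric series gives (8). ∎

**Remark 3.1 (Touching prices).** Under the assumptions of Theorem 3.3, the market clears. The distributions of the reservation prices decrease, so they converge in total variation. Hence there is a price $p$ such that, in the limit, no buyer has $v\ge p$ and no seller has $c\le p$. This holds whether or not the final offers and asking prices touch.

The absence of atoms cannot be dropped. If all sellers have $y=c=1$, all buyers start from $(0,2)$, and $a<1$ almost surely, then no trade ever takes place.

**Remark 3.2 (Full concessions).** Suppose that the law is fixed and that $\varepsilon:=\min(\Lambda\{a=1\},\Lambda\{b=1\})>0$. One meeting with $a=1$ makes $\Pi$ vanish in Lemma 2.3, so (9) can be replaced by $\mathbb P(X_{s'}\le q)\le e^{-2m\varepsilon\ell}$. We may then take $\ell=40\log(2/\varepsilon)/(\varepsilon m)$. This gives $M(t)=O(1/t)$ for all continuous curves.

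## 4 Long-time behaviour

### 4.1 Hölder supply and demand curves

Let the law be fixed, with $\alpha_b,\alpha_s>0$. By [Riane and David, 2026, Lemma 4.2 and Theorem 4.3], the solution converges narrowly to a limit $(f_\infty,g_\infty)$, and
$$\|f(t)-f_\infty\|_{BL}\le V(t,\infty)+E_b(t),\qquad E_b(t)=\int(v-x)\,df(t). \tag{10}$$
The symmetric bound holds for $g$. Here $\|\cdot\|_{BL}$ is the dual norm of $\|\phi\|_\infty+\mathrm{Lip}(\phi)$.

**Theorem 4.1 (Rate of convergence).** *Assume (A1), let the law be fixed with $\alpha_b,\alpha_s>0$, and let $D_0$ and $S_0$ be $\gamma$-Hölder, with $0<\gamma\le1$. Then, with $\kappa\in(0,\infty]$ given by (2),*
$$\limsup_{t\to\infty}\frac{t\,V(t,\infty)}{\log t}\le\limsup_{t\to\infty}\frac{t\,M(t)}{\log t}\le\frac1{\gamma\kappa}. \tag{11}$$
*If moreover $N_b(0)=N_s(0)$, then $\|f(t)-f_\infty\|_{BL}+\|g(t)-g_\infty\|_{BL}=O(\log t/t)$.*

*Proof.* Let $\varepsilon=\min(\alpha_b,\alpha_s)$. By the Hölder condition,
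$$\log\frac R{w(\delta)}\le\frac1\gamma\log\frac1\delta+O(1)\qquad\text{as }\delta\to0. \tag{12}$$

*Step 1: a period with few trades.* Fix $\eta\in(0,1/4)$ and $\kappa'\in(0,\kappa)$. For small $\delta$, set
$$\tau=\frac{\log(1/\delta)}{\gamma\delta},\qquad t_0=\eta\tau,\qquad t_1=t_0+\frac\tau{(1-2\eta)\kappa'},\qquad t_2=t_1+\eta\tau .$$
By (8) and (12), there is a constant $K$, independent of $\delta$, such that $V(t_0,\infty)\le M(t_0)\le K\delta$.

Suppose that $M(t_2)>\delta$, and let $m=\eta\delta$. Cut $[t_1,t_2]$ into intervals of length $40\log(2/\varepsilon)/(\varepsilon m)+100/m$. Their number tends to infinity as $\delta\to0$, so one of them contains at most $m/100$ trades. By Lemma 3.1, (7) and symmetry, we obtain an $(m/100)$-dividing price $q$ on some $[s,s']\subset[t_1,t_2]$, with $S_s(q)<m$.

*Step 2: too many buyers remain below $q$.* Since $M(s')>\delta$, we have $D_{s'}(q)\ge(1-\eta)\delta$. For the same reason, at least $(1-2\eta)\delta$ sellers with $c\ge q+w(m)$ are present at time $s'$. Let $B=f(s')\{x\le q<v\}$. By (3),
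$$B\ge(1-\eta)\delta-\frac m{25}\ge\frac\delta2,\qquad D_{t_0}(q)\le B+\frac m{25}+K\delta\le(2K+2)B .$$
On the other hand, Lemma 2.3 on $[t_0,s']$ gives
$$B\le D_{t_0}(q)\;\mathbb P\Big(Z_n\le\log\frac R{w(m)}\Big),\qquad n=(1-2\eta)\,\delta\,(s'-t_0)\ge\frac{\log(1/\delta)}{\gamma\kappa'} .$$
By (12), $\log(R/w(m))\le\kappa'n+O(1)$. Since $\kappa'<\kappa_b$, the probability tends to $0$ with $\delta$. But it is at least $1/(2K+2)$, a contradiction.

Thus $T(\delta)\le t_2$ for small $\delta$. Letting $\eta\to0$ and $\kappa'\to\kappa$, we get
$$\limsup_{\delta\to0}\frac{\delta\,T(\delta)}{\log(1/\delta)}\le\frac1{\gamma\kappa}.$$
If $A>1/(\gamma\kappa)$ and $\delta=A\log t/t$, it follows that $T(\delta)\le t$ for large $t$. Together with Lemma 2.2, this proves (11).

*Step 3: the distributions.* Let $N_b=N_s=N$. If $N(t)\le M(t)+\log t/(\varepsilon t)$, we use $E_b(t)\le RN(t)$.

Otherwise, let $p$ realize $M(t)$. At least $\log t/(\varepsilon t)$ sellers with $c\ge p$ are then present. A buyer with $v\le p$ has $v-x\le(p-X_t)^+$, and at most $M(t)$ buyers have $v>p$. By Lemma 2.3 on $[0,t]$,
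$$E_b(t)\le RN(0)/t+RM(t).$$
In both cases $E_b(t)=O(\log t/t)$. We conclude by (10) and symmetry. ∎

**Remark 4.1.** The reference simulation of [Riane and David, 2026] uses the uniform law on $[0,0.3]^2$. For this law $\kappa=1+\frac73\log0.7\approx0.168$, so the constant in (11) is about $5.96$ for Lipschitz curves.

### 4.2 Expectations

Riane and David describe changing expectations by a time-dependent law. In the first version of their paper, this law is required to converge to a law with positive means. For clearing, the exact condition is much weaker. The two sides may concede less and less, and they need never concede during the same periods.

**Theorem 4.2 (Criterion for clearing).** *Let $(\Lambda_t)$ satisfy (A2). All markets satisfying (A1) clear if and only if*
$$\int_0^\infty\alpha_b\,dt=\int_0^\infty\alpha_s\,dt=\infty .$$

*Proof.* *Sufficiency.* Suppose that $M(t)\ge4m>0$ for all $t$. Choose $s$ with $V(s,\infty)\le m/100$. For each integer $j>s$, Lemma 3.1 gives an $(m/100)$-dividing price $q_j$ on $[s,j]$. Let $q$ be a limit point of $(q_j)$. By Fatou's lemma applied to (3), $q$ is $(m/100)$-dividing on every $[s,t]$.

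If $S_s(q)<m$, then $D_s(q)>3m$ and (9) holds for all $s'$, as in the proof of Theorem 3.3. The right-hand side of (9) tends to $0$, which contradicts (3). Hence $S_s(q)\ge m$, and $D_s(q)\ge m$ by symmetry. Since both integrals diverge, a time $s_1$ as in Lemma 3.2 exists. Part 2 of that lemma gives a contradiction.

*Necessity.* By symmetry, suppose that $\alpha_b$ is integrable. Take $n$ sellers with $y=c$ uniform on $[R/4,R/2]$, and $n$ buyers with $x=0$ and $v$ uniform on $[3R/4,R]$. Then $M=N_b$.

A buyer can trade only if his free offer reaches $R/4$. This requires his concession rates to add up to at least $1/2$. By Markov's inequality, the probability of this event is at most $2n\int_0^\infty\alpha_b$, which is less than $1$ for small $n$. So $M$ does not tend to $0$. ∎

## 5 Slow markets

In this section the law is fixed. In every example the two sides have the same mass, and every reservation price of a buyer exceeds every cost. Hence
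$$M(t)=N_b(t)=N_s(t)=:N(t).$$
By Theorem 3.3, all agents eventually trade, so that $N(t)=V(t,\infty)=\|f(t)-f_\infty\|_{BL}$.

### 5.1 Optimality of the clearing time

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1/4$, and let $\Lambda$ be any law on $[0,2\varepsilon]^2$ with $\alpha_b=\alpha_s=\varepsilon$. For all $\delta>0$ and $0<w\le R/24$, there is a market satisfying (A1), with $w(\delta/4)\ge w$, such that*
$$T(\delta)\ge\frac{c_0}{\varepsilon\delta}\log\frac{2R}{\varepsilon w}.$$

*Proof.* We give two markets with $N(0)=2\delta$. In both, $v$ is uniform on $[2R/3,R]$, and $c$ is uniform on an interval of length at least $8w$. Thus $w(\delta/4)\ge w$, and $T(\delta)$ is the time at which half of the buyers have traded.

*First market: a narrow group of sellers.* The buyers open at $x=0$. The sellers have $y=c$, uniform on $[R/2-8w,R/2]$.

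Each meeting multiplies $R/2-X$ by at least $1-a$. A buyer can therefore trade only when the sum of $\lambda(a)$ over his meetings reaches $\log(R/(16w))$. Since $\lambda(a)\le2a$ for $a\le1/2$, the mean of this sum at time $t$ is at most $4\varepsilon\delta t$. By Markov's inequality,
$$T(\delta)\ge\frac1{8\varepsilon\delta}\log\frac R{16w}. \tag{13}$$

*Second market: two sides approaching each other.* The buyers open at $R/3$, the sellers at $2R/3$, and $c$ is uniform on $[0,R/3]$. We claim that
$$T(\delta)\ge t_*:=\frac1{8\varepsilon\delta}\log\frac1{64\varepsilon}. \tag{14}$$
We may assume that $\varepsilon<1/64$. Then $a+b<1$, so all trades have $y\le x$. The reservation prices never restrict a concession. After an affine change of prices, the free prices $X_t$ and $Y_t$ of two independent tagged agents start from $0$ and $1$, and stay in $[0,1]$.

The drift $U_t(x)=\varepsilon\int(y-x)^+dg(t)$ of $X$ is nonincreasing in $x$, and the jumps of $X$ lie in $[0,2\varepsilon]$. Therefore
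$$\frac d{dt}\operatorname{Var}X_t\le2\operatorname{Cov}\big(X_t,U_t(X_t)\big)+2\varepsilon\,\frac d{dt}\mathbb EX_t\le2\varepsilon\,\frac d{dt}\mathbb EX_t .$$
So $\operatorname{Var}X_t\le2\varepsilon$, and likewise $\operatorname{Var}Y_t\le2\varepsilon$.

Let $\Delta=\mathbb EY-\mathbb EX$. The distribution of the asking prices present at time $t$ is at most $2\delta$ times the law of $Y_t$, and similarly for the offers. As long as $\Delta\ge0$, it follows that
$$-\Delta'\le4\varepsilon\delta\;\mathbb E(Y-X)^+\le4\varepsilon\delta\,(\Delta+2\sqrt\varepsilon).$$
Hence $\Delta(t)+2\sqrt\varepsilon\ge e^{-4\varepsilon\delta t}$ on $[0,t_*]$, and $\Delta(t_*)\ge6\sqrt\varepsilon$.

Let $q$ be the midpoint of $\mathbb EX_{t_*}$ and $\mathbb EY_{t_*}$. Every trade has $x\ge q$ or $y\le q$. By the monotonicity of the free prices and Chebyshev's inequality,
$$\frac{V(0,t_*)}{2\delta}\le\mathbb P(X_{t_*}\ge q)+\mathbb P(Y_{t_*}\le q)\le\frac49<\frac12 .$$
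This proves (14).

*Conclusion.* We have
$$\log\frac{2R}{\varepsilon w}=\log\frac R{16w}+\log\frac1{64\varepsilon}+\log2048,\qquad \log\frac R{16w}\ge\log\frac32 .$$
The larger of (13) and (14) gives the result. ∎

### 5.2 A market which is slow at infinitely many scales

The markets above depend on $\delta$. To obtain lower bounds for a single solution, we place infinitely many narrow groups of sellers one above the other.

**Theorem 5.2.** *Let $\Lambda$ be a fixed law with $\alpha_b,\alpha_s>0$.*

1. *Suppose that $\Lambda\{a=1\}=0$ or $\Lambda\{b=1\}=0$. For every positive function $\varphi$ tending to $0$ at infinity, there is a market satisfying (A1), with absolutely continuous curves, such that $V(t_k,\infty)\ge\varphi(t_k)$ along a sequence $t_k\to\infty$.*
2. *Suppose that $\kappa<\infty$. For every $\gamma\in(0,1]$, there is a market satisfying (A1), with $\gamma$-Hölder curves, such that*
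$$\limsup_{t\to\infty}\frac{t\,V(t,\infty)}{\log t}=\frac1{\gamma\kappa}.$$

*In both cases $N_b(0)=N_s(0)$ and $\|f(t)-f_\infty\|_{BL}=M(t)=V(t,\infty)$.*

*Proof.* By symmetry, we assume that $a<1$ almost surely and, in part 2, that $\kappa=\kappa_b$. By scaling, we take $R=4$.

*The construction.* Let $p_k=2-2^{-k}$ for $k\ge0$. For $k\ge1$, *group $k$* consists of $m_k$ sellers with $y=c$ uniform on $[p_k-w_k,p_k]$, where
$$m_1=1/8,\qquad 0<m_{k+1}\le m_k/2,\qquad 0<w_k\le2^{-k-2}.$$
There are $\sum_k m_k\le1$ buyers, with $x=0$ and $v$ uniform on $[3,4]$. The sellers never move and $a<1$, so a meeting is a trade exactly when $y\le x$.

Fix $k$. Call a tagged buyer *ordinary* as long as he has met no seller of a group $j>k$. At most $2m_{k+1}t$ buyers cease to be ordinary before time $t$. An ordinary buyer has $X_t<p_k$, and we define his *advance* by
$$A_t=\log^+\frac{2^{-k}}{p_k-X_t}.$$
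It starts from $0$, and it is positive exactly when $X_t>p_{k-1}$. It has three properties.

- (a) A meeting with group $k$ raises $A$ by at most $\lambda(a)$. Such meetings occur at rate at most $m_k$.
- (b) A meeting with a group $j<k$ does not change $A$, and it is a trade if $A>0$.
- (c) A trade with group $k$ requires $A\ge L_k:=\log(2^{-k}/w_k)$.

Let $W_k(t)$ be the number of sellers of group $k$ who have sold by time $t$. Then $N(t)\ge m_k-W_k(t)$.

*Proof of 1.* By (a)–(c),
$$W_k(t)\le2m_{k+1}t+\mathbb P(Z_{m_kt}\ge L_k).$$
Given $m_k$, choose $t_k\ge k$ with $\varphi(t_k)\le m_k/2$. Since $Z_{m_kt_k}$ is finite, we can choose $w_k$ so small that $\mathbb P(Z_{m_kt_k}\ge L_k)\le m_k/4$. Finally, set $m_{k+1}=m_k/(8t_k)$. Then $N(t_k)\ge m_k/2\ge\varphi(t_k)$.

*Proof of 2.* Take $m_k=2^{-3^k}$ and $w_k=m_k^{1/\gamma}$. An interval of length $r$ which meets only group $k$ contains at most $m_k\min(1,r/w_k)\le r^\gamma$ sellers. If it meets several groups, the first being $k$, then $r\ge w_k$ and it contains at most $2m_k\le2r^\gamma$ sellers. So the curves are $\gamma$-Hölder.

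Fix $\eta\in(0,1/4)$, and let
$$t_k=\frac{(1-2\eta)L_k}{\kappa\,m_k}.$$
Then $L_k\sim\gamma^{-1}\log(1/m_k)$ and $\log t_k\sim\log(1/m_k)$. We shall prove that $W_k(t_k)=o(m_k)$. Since $m_{k+1}t_k=o(m_k)$, only the ordinary buyers matter.

Fix $K\ge4$, and let $s_k=\min(t_k,T(Km_k))$. By (8) and (12), $s_k\le C'L_k/(Km_k)$ for large $k$, with $C'$ independent of $K$ and $k$.

*Step 1: before $s_k$.* Let $J(t)$ be the integral of $A_t$ over the ordinary buyers who are present. We have $J(0)=0$, and $J$ is locally Lipschitz because $\kappa<\infty$. The groups $j<k$ contain at least $N(t)-2m_k$ sellers. By (a), (b) and the compensation formula,
$$J'\le\kappa\,m_kN-(N-2m_k)\,J .$$
For $t<s_k$ we have $N\ge4m_k$, so $J'\le N(\kappa m_k-J/2)$. Thus $J\le2\kappa m_k$ on $[0,s_k]$.

By (c) and Markov's inequality, the number of trades between ordinary buyers and group $k$ before $s_k$ is at most
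$$s_k\cdot m_k\cdot\frac{2\kappa m_k}{L_k}\le\frac{2\kappa C'}K\,m_k .$$

*Step 2: after $s_k$.* If $s_k<t_k$, at most $Km_k$ buyers are present at time $s_k$. The ordinary ones with $A_{s_k}>\eta L_k$ have mass at most $2\kappa m_k/(\eta L_k)=o(m_k)$. Each of the other ordinary buyers trades with group $k$ before $t_k$, while still ordinary, with probability at most
$$\mathbb P\big(Z_{m_kt_k}\ge(1-\eta)L_k\big).$$
This tends to $0$, because $\kappa m_kt_k=(1-2\eta)L_k\to\infty$.

*Step 3: conclusion.* We have shown that $\limsup_k W_k(t_k)/m_k\le2\kappa C'/K$ for every $K\ge4$. Hence $N(t_k)\ge(1-o(1))m_k$, and
$$\liminf_{k\to\infty}\frac{t_k\,N(t_k)}{\log t_k}\ge\frac{1-2\eta}{\gamma\kappa}.$$
The market does not depend on $\eta$, so we may let $\eta\to0$. Theorem 4.1 gives the opposite inequality. ∎

**Remark 5.1 (A dichotomy).** Consider a fixed law with positive means, and all markets satisfying (A1). If each side concedes the whole gap with positive probability, Remark 3.2 gives the rate $1/t$. In every other case, Theorem 5.2 shows that no rate is valid for all these markets, even with a constant depending on the market.

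## 6 Conclusion

With bounded prices, continuous curves and mean concession rates at least $\varepsilon$, the clearing time of the souk is at most of order
$$\frac1{\varepsilon\delta}\Big(\log\frac Rw+\log\frac2\varepsilon\Big),\qquad w=w(\delta/4),$$
and neither logarithm can be removed. The first is the cost of reaching a narrow group of agents who no longer concede. The second is the time which random meetings need to make two approaching sides cross. For a fixed law with $0<\kappa<\infty$ and Lipschitz curves, the worst-case number of trades still to come is $\log t/(\kappa t)$ to leading order. Bargaining can thus be slower than pure annihilation by exactly one logarithm.

These are worst-case statements about the kinetic equation, and the absolute constant in (8) has not been optimized. We have not treated finite populations, where the reservation prices are necessarily atomic, nor the distance to the limit when the two sides have different masses.
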